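# Optimal communication through collisions in asynchronous multiplayer bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized multiplayer bandit algorithms often share information through deliberate collisions. In the asynchronous setting, each of the $M$ players is only active with probability $p$. Richard, Boursier and Perchet (2023) estimated that one bit then takes about $\log(T)/p^2$ rounds, and asked whether quicker schemes exist, for instance with phases of random length.

We determine how much can be gained. Let $\kappa=\min(Mp^2,p)$. With at least three players, who must leave the phase together, the optimal expected length for error $1/T$ is $\Theta(\log(T)/\kappa)$, up to additive terms independent of $T$. Deterministic phases also improve on $\log(T)/p^2$ by a polynomial factor, and are optimal in large networks. Lastly, when every player broadcasts at least $\log(MT)$ bits, the optimal cost per bit is $1/\kappa$ rounds, up to a factor $\log M$.

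## 1 Introduction

In multiplayer multi-armed bandits, several players pull arms simultaneously, and those who pull the same arm collide and earn nothing. Collisions also carry information: a player sends a bit by visiting or avoiding the arm of another player. This lets decentralized algorithms imitate centralized ones (Bistritz and Leshem, 2018; Boursier and Perchet, 2019).

In asynchronous multiplayer bandits (AMMAB), introduced by Bonnefoi et al. (2017), each player is active in a round with probability $p$. Richard et al. (2023) studied the centralized problem and pointed out an obstacle to decentralization. Two given players are active together with probability $p^2$, so the usual scheme takes $\log(T)/p^2$ rounds per bit. Their paper closes by asking whether one can do better.

The other players could serve as relays. However, a player can only listen to an arm by pulling it, so listeners jam one another. We show that relays help nonetheless, and we give the limit of what they can achieve.

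**Notations.** We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sign}(0)=0$. Logarithms are natural, and $\mathcal O,\Omega,\Theta$ only hide universal constants. The quantity
$$\kappa=\min(Mp^2,\,p)$$
bounds the probability that a given player collides in a given round.

**Setting and assumptions.** In each round, every player chooses one of $K$ arms and is then activated independently with probability $p$. An active player observes whether another active player chose the same arm, and observes the reward if none did. An inactive player only learns that it is inactive. Players know $M$, $K$, $p$, their rank and the index of the round. They may use private and shared coins, although shared coins are not needed (Section 3.3). Rewards and coins are independent of the messages.

**Assumption 1.1.** $M,K\ge2$, $p\le1/2$ and $Mp\le K$. The error probability satisfies $\delta\le1/4$.

The condition $Mp\le K$ follows from the cap on players per arm in Richard et al. (2023). We do not impose the cap itself during communication, since one arm will play the role of their dummy arm.

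In a *scheme*, each player $i$ leaves the phase at a stopping time $\tau_i$ for its own information, and then gives its output. We consider two tasks.

- *Transmission:* player 1, the sender, holds $b\in\{0,1\}$. Player 2, the receiver, must output $b$.
- *Exchange:* every player holds $B$ bits, and every player must output all $M$ messages.

A scheme is *$\delta$-correct* if, for every input, with probability at least $1-\delta$ the outputs are right and $\tau_1=\dots=\tau_M$. The common ending lets all players start the next phase together, and is automatic for deterministic phases. The *length* $\mathcal L$ of a scheme is the maximum over inputs of $\mathbb E[\max_i\tau_i]$.

**Contributions.** The case $M=2$ is elementary. The receiver stays on arm 1, the sender visits it in the rounds of parity $b$, and both stop at their first collision. This scheme never errs and has length at most $2/p^2$.

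A third player does not see that collision, and we prove that the factor $\log T$ is then unavoidable. The table gives our bounds for $M\ge3$ and $\delta=1/T$, without universal constants or additive terms independent of $T$ and $B$.

| Task | Upper bound | Lower bound |
|---|---|---|
| One bit, random length | $\log(T)/\kappa$ | $\log(T)/\kappa$ |
| One bit, deterministic length | $\Big(\frac{\log M}{\sqrt M\,p^2}+\frac1p\Big)\log T$ | $\log(T)/\kappa$ |
| Exchange, $B\ge\log(MT)$ | $MB\log(M)/\kappa$ | $MB/\kappa$ |

The first line answers the question of Richard et al. (2023): their estimate can be improved by a factor of order $\min(M,1/p)$, and by no more. By the last line, when $Mp\le1$ and $T\ge M$, all players can broadcast $\log T$ bits each in $\mathcal O(\log(M)\log(T)/p^2)$ rounds. Up to the factor $\log M$, this is the earlier cost of a single bit.

## 2 Related work

**Communication through collisions.** The schemes of Bistritz and Leshem (2018) and Boursier and Perchet (2019) assume that players are always active. Zhang et al. (2026) use random codes and error exponents to initialize synchronous bandit algorithms.

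**Asynchronous multiplayer bandits.** The conference version of Richard et al. (2024) uses $\mathcal O(\log T)$ communications over a separate channel. Fan et al. (2025) study a different kind of asynchrony, where players arrive and leave. Arroues-Paykin et al. (2026) treat heterogeneous activation probabilities and list efficient asynchronous protocols as an open direction. We know of no earlier bounds that capture the dependence of communication time on both $M$ and $p$.

**Noisy information spreading.** Our polls emulate the noisy PULL model, where agents observe noisy samples of the opinions of others. Amplifying a small bias by repeated majorities is due to Feinerman et al. (2014), and is also used by Clementi et al. (2018) and D'Archivio et al. (2024). We combine it with random signatures and correlation decoding, as in CDMA (Verdú, 1998). Having listeners forward their observations is a classical relaying idea (Cover and El Gamal, 1979; Özgür et al., 2007).

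**Agreement.** Clementi et al. (2018) reach noisy consensus in $\mathcal O(\log M)$ steps with error polynomially small in $M$. Here $\delta$ can be arbitrarily small for fixed $M$, which leads us to a different update rule. Its shared random threshold follows the common coin approach of Rabin (1983). Our first lower bound is an indistinguishability argument in the tradition of the coordinated attack problem (Halpern and Moses, 1990; Varghese and Lynch, 1996).

## 3 Spread and Vote, a quick communication scheme for AMMAB

Set $H=\lceil Mp/2\rceil\le K-1$, $q=p/H$ and $\lambda=(M-1)q$. Distinguishing $Mp\le2$ from $Mp>2$ gives
$$\lambda\le2,\qquad \kappa/2\le p\lambda\le2\kappa .\tag{1}$$
Arms $1,\dots,H$ carry signals. A player with no other instruction *parks*: it chooses arm $K$ and ignores its observation.

### 3.1 Description

The scheme spreads the bit without error, and the players periodically decide together whether to stop. It uses three procedures.

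**Spreading.** A step lasts two rounds, numbered 0 and 1. Shared coins assign $H$ distinct, uniformly random players to the arms $1,\dots,H$. Those among them who are uninformed choose their arm in both rounds. Each informed player chooses a uniform arm of $[H]$ in round $b$ only. An uninformed player who collides reads $b$ from the round number, and is informed from the next step on.

**Polls.** Each player $i$ holds a vote $v_i\in[-1,1]$. A *poll of size $L$* consists of $\lceil128L/\kappa\rceil$ independent rounds. In each round:

1. Shared coins draw uniform signs $\sigma_1,\dots,\sigma_H$. Player $i$ draws $h_i\in[H]$ and $U_i\in[0,1]$ uniformly.
2. Player $i$ chooses arm $h_i$ if $U_i\le a(\sigma_{h_i}v_i)$, where $a(x)=(1-e^{-q(3+x)/4})/q\in[1/4,1]$.
3. It records $\sigma_{h_i}$ if $U_i\le1/4$ and it collides.

Its result $Z_i$ is the mean of its first $L$ records, or $0$ if it has fewer. Write
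$$u=\frac1M\sum_j v_j,\qquad u_i=\frac1{M-1}\sum_{j\ne i}v_j,\qquad \beta(x)=\frac{\sinh(\lambda x/4)}{e^{3\lambda/4}-\cosh(\lambda x/4)} .$$
Then $|u_i-u|\le2/M$, and $Z_i$ estimates $\beta(u_i)$ (Lemma A.1).

**Agreement with error $\delta$.** Each player has an input in $\{-1,1\}$. Let $D$ be the least odd integer above $4608\log(3/\delta)$. Player $i$ sets a counter $x_i$ to $D$ times its input. The following step is repeated $23D$ times.

1. Run a poll of constant size $L_1$ with votes $\operatorname{sign}(x_i)$.
2. Draw a shared threshold $\theta$ uniformly in $(-1/2,1/2)$. Set $d_i=1$ if $Z_i>\beta(\theta)$, and $d_i=-1$ otherwise.
3. Update $x_i\leftarrow x_i+3d_i-\operatorname{sign}(x_i)$.

Counters remain odd. A last poll of size $\lceil200\log(9M/\delta)\rceil$ is run with votes $\operatorname{sign}(x_i)$, and player $i$ outputs $\operatorname{sign}(Z_i)$.

> **Algorithm 1: Spread and Vote.** Initially only the sender is informed. Repeat the following cycle at most $I=\lceil\log_2(3/\delta)\rceil$ times, then stop.
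> 1. Run $\lceil24(1+\log M)/p^2\rceil$ spreading steps.
> 2. Run Agreement with error $\delta/(3I)$. Informed players have input $1$ and the others $-1$.
> 3. If the output is $1$, run a poll of size $\mathcal O(\log(M/\delta))$ in which informed players vote $2b-1$ and the others vote $0$. Output $\mathbf 1\{Z_i>0\}$ and stop.

### 3.2 Length bound

**Proposition 3.1 (Upper bound for one bit).** There is a $\delta$-correct transmission scheme, in which all players output $b$, with
$$\mathcal L=\mathcal O\Big(\frac{\log M}{p^2}+\frac{\log(1/\delta)}{\kappa}\Big).$$

*Proof sketch (see proof in Appendix A.3).* Spreading never conveys a wrong bit, so a constant success probability per cycle is enough. This gives the first term. The second is the cost of Agreement. If the population is divided, counters of opposite signs get closer, whichever common direction is taken. If it has a clear majority, the counters drift away from zero. A potential combining these two effects has positive drift in every state, so the error decays exponentially in the number of steps. ∎

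### 3.3 Many bits and deterministic phases

**Proposition 3.2 (Upper bound for exchange).** There is a $\delta$-correct exchange scheme of deterministic length
$$\mathcal O\Big(\frac{M\log M}{\kappa}\big(B+\log(M/\delta)\big)\Big).$$

All players vote random signs that encode their messages. Repeated polls amplify the average of these signs until each player holds a number with correlation $\Omega(M^{-1/2})$ with every other player's sign. The proof is in Appendix B.

**Proposition 3.3 (Upper bound for deterministic phases).** Let $\Lambda=\log\min(M,1/p)$. There is a $\delta$-correct transmission scheme of deterministic length
$$\mathcal O\bigg(\frac{\Lambda^3}{p^2}+\Big(\frac{\Lambda}{\sqrt M\,p^2}+\frac1p\Big)\log\frac1\delta\bigg).$$

Here groups of relays listen together and then compare their collision times. A collision between relays is reported at least twice, so a time reported once reveals the sender. The proof is in Appendix C. The coefficient of $\log(1/\delta)$ is $\mathcal O(p^{-3/2}\log(1/p))$ as soon as $Mp\ge1$. It has the optimal order $1/p$ when $M\ge p^{-2}\log^2(1/p)$.

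Shared coins can be removed from all three results. For transmission there are two inputs, so by Markov's inequality some fixed value of the coins multiplies error and length by at most 5. For exchange, fix coins that are good for uniform messages. Each player then sends a private uniform mask in one run and its masked message in a second run.

## 4 Lower bound

Both bounds hold for any number of arms and allow shared coins.

**Lemma 4.1 (Lower bound for one bit).** If $M\ge3$, every $\delta$-correct transmission scheme satisfies
$$\mathcal L\ge\frac{\log(1/\delta)-9\log(M/p)}{32\kappa}.$$

*Proof sketch (see proof in Appendix A.4).* Keeping two players out of all collisions for $n$ rounds is a change of measure of cost $e^{\mathcal O(\kappa n)}$. A receiver isolated from the start cannot safely stop, whereas one that is never isolated usually stops. Some single round therefore changes its decision. At most one other player needs to notice this change. If both are isolated afterwards, a third player cannot know whether to stop. ∎

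**Lemma 4.2 (Lower bound for exchange).** Every $\delta$-correct exchange scheme satisfies
$$\mathcal L\ge\frac{(M-1)B-2}{12\kappa}.$$

*Proof sketch (see proof in Appendix A.5).* A player receives at most $\kappa$ nats per round, and Fano's inequality concludes. ∎

Hence the optimal transmission length $\mathcal L^*(\delta)$ satisfies, for all $M\ge3$ and a universal constant $C$,
$$\frac1{32\kappa}\le\liminf_{T\to\infty}\frac{\mathcal L^*(1/T)}{\log T}\le\limsup_{T\to\infty}\frac{\mathcal L^*(1/T)}{\log T}\le\frac C\kappa .$$

## 5 Conclusion, open problems and future work

We showed that the length of communication phases in AMMAB is governed by $\kappa=\min(Mp^2,p)$. Random lengths remove the factor $\log T$ for two players only. With more players the factor remains, but its coefficient decreases until it reaches order $1/p$.

Three gaps are left open. For deterministic phases with $M\ll p^{-2}$, our bounds differ by a factor of up to $\sqrt M\log M$. For exchange, they differ by a factor $\log M$. We also do not know the optimal additive term in Proposition 3.1. Our universal constants are large, and we did not try to optimize them. Heterogeneous activation probabilities are another natural direction.

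## A Analysis of Spread and Vote and lower bounds

Let $M_0$ be a large universal constant. If $M<M_0$, then $1/p^2=\mathcal O(1/\kappa)$. Give each ordered pair of players a block of $\mathcal O((B+\log(1/\delta))/p^2)$ rounds, in which it runs the two-player scheme bit after bit. A Chernoff bound then proves Propositions 3.1 and 3.2. We thus assume $M\ge M_0$ in Appendices A.1–A.3 and B.

### A.1 Properties of polls

**Lemma A.1.** The function $\beta$ is odd and $\beta'\ge1/7$ on $[-1,1]$. For fixed votes, a poll of size $L$ satisfies the following.

(a) For $0<x\le1$, $\mathbb P(|Z_i-\beta(u_i)|\ge x)\le3e^{-Lx^2/2}$.

(b) If $L=L_0:=225^2$ and $u_i\ge0$, then $\mathbb E[\operatorname{sign}Z_i]\ge\min(8u_i,1/4)$.

(c) $\operatorname{Var}\big(\frac1M\sum_i\operatorname{sign}Z_i\big)=\mathcal O(L/M)$.

*Proof.* Differentiating and using $\lambda\le2$ gives $\beta'\ge(\lambda/4)/(e^{3\lambda/4}-1)\ge1/7$.

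(a) Condition on $h_i$ and on $\sigma_{h_i}=\sigma$. Each $j\ne i$ is independently active on arm $h_i$ with probability $qa(\sigma v_j)=1-e^{-q(3+\sigma v_j)/4}$. In one round, player $i$ therefore records $\sigma$ with probability
$$\frac p8\big(1-e^{-\lambda(3+\sigma u_i)/4}\big).$$
Its records are i.i.d. with mean $\beta(u_i)$, and are independent of the times at which they occur. By (1), a record occurs with probability at least $\frac p4(1-e^{-\lambda/2})\ge p\lambda/16\ge\kappa/32$. The expected number of records is thus at least $4L$, and there are fewer than $L$ with probability at most $e^{-L}$. Hoeffding's inequality gives (a).

(b) Write $L=2k+1$. Let $\phi(y)$ be the mean of the majority of $L$ independent signs of mean $y$. Then $\phi(0)=0$ and
$$\phi'(y)=L\binom{2k}k4^{-k}(1-y^2)^k .$$
Since $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$, we have $\phi'\ge\sqrt L/3$ on $[0,L^{-1/2}]$. Hence
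$$\mathbb E[\operatorname{sign}Z_i]\ge(1-e^{-L})\,\phi(u_i/7)\ge\tfrac14\min(\sqrt L\,u_i/7,\,1),$$
which gives (b).

(c) We apply the Efron–Stein inequality to $f=\sum_i\operatorname{sign}Z_i$. The independent variables are, in each round, the signs $\sigma_h$ and the triples (activation of $i$, $h_i$, $U_i$).

Let $X\sim\mathrm{Bin}(M,q)$ count the active players with $h_i=h$ in a round. Resampling $\sigma_h$ changes the records of at most $X$ players, and of none if $X\le1$. The mean squared change of $f$ is at most $8\mathbb E[X(X-1)]=8M\lambda q$.

Resampling the triple of $i$ changes the records of at most three players: $i$, and a lone other active occupant of its old or new arm. Nothing changes unless $i$ collides on a signal arm in one of the two versions, which has probability at most $2p\lambda$. The mean squared change is at most $72p\lambda$.

Each round thus contributes $\mathcal O(M\kappa)$, and $\operatorname{Var}f=\mathcal O(LM)$. ∎

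### A.2 Analysis of Agreement

**Lemma A.2.** Agreement lasts $\mathcal O(\log(M/\delta)/\kappa)$ rounds. With probability at least $1-\delta$, all players output the same sign, and this sign is $z$ if at most $M/48$ inputs differ from $z$.

*Proof.* The length is immediate. For $z\in\{-1,1\}$, define
$$\Phi_z(x)=\max_{m\text{ odd}}\Big[zm-\frac{12}M\sum_i|x_i-m|\Big],\qquad\Phi=\max(\Phi_1,\Phi_{-1}).$$
Counters move by at most 4 per step, so these potentials move by at most 48.

*Drift.* Condition on the current state $x$. Suppose that $\Phi_z(x)$ has a maximizer $m$ of sign $z$. This holds if $\Phi_z(x)=\Phi(x)$, and also if $\Phi_z(x)>0$. We claim that the next state $x'$ satisfies
$$\mathbb E[\Phi_z(x')]\ge\Phi_z(x)+1.\tag{2}$$

Let $d=\operatorname{sign}(u-\theta)$, which is almost surely nonzero, and let $F(y)=y+3d-\operatorname{sign}y$. For odd $y$,
$$|F(y)-F(m)|=|y-m|-2\cdot\mathbf 1\{\operatorname{sign}y\ne z\}.$$
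Let $\alpha$ be the fraction of counters of sign $-z$, and $\zeta$ the fraction of players with $d_i\ne d$. We have $|x_i'-F(x_i)|=6\cdot\mathbf 1\{d_i\neq d\}$. Using the odd integer $F(m)$ in the definition of $\Phi_z(x')$ gives
$$\Phi_z(x')-\Phi_z(x)\ge(3zd-1)+24\alpha-72\zeta .$$
If $\alpha\le1/4$, then $zu\ge1/2$, so $d=z$ and the first two terms sum to at least 2. If $\alpha>1/4$, they sum to at least $-4+6=2$.

It remains to bound $\zeta$. The event $|u-\theta|\le1/400$ has probability at most $1/200$. Outside it, $u_i-\theta$ has sign $d$ and absolute value at least $1/800$. Then $d_i\ne d$ requires $|Z_i-\beta(u_i)|\ge1/5600$. By Lemma A.1(a), this has probability at most $1/200$ for a large enough constant $L_1$. Hence $\mathbb E\zeta\le1/100$, which proves (2).

*Concentration.* Let $\eta=1/2304$. By Hoeffding's lemma, a variable $\Delta\in[-48,48]$ of mean at least 1 satisfies $\mathbb Ee^{-\eta\Delta}\le e^{-\eta/2}$. Taking $m=\pm D$ with the majority sign shows that initially $\Phi\ge-11D$. After $23D$ steps,
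$$\mathbb P(\Phi\le0)\le e^{11\eta D-23\eta D/2}=e^{-\eta D/2}\le\delta/3 .$$
If at most $M/48$ inputs differ from $z$, then initially $\Phi_z\ge D/2$. The process $e^{-\eta\Phi_z}$, stopped when $\Phi_z\le0$, is a supermartingale. So $\Phi_z$ stays positive except with probability $e^{-\eta D/2}\le\delta/3$.

*Last poll.* Suppose $\Phi_z>0$ at the end, with maximizer $m$. Every counter of sign $-z$ is at distance more than $|m|$ from $m$, so $\alpha<1/12$. Thus $zu\ge5/6$ and $z\beta(u_i)\ge1/10$ for all $i$. By Lemma A.1(a), all players output $z$ except with probability $\delta/3$. ∎

### A.3 Proof of Proposition 3.1

Consider a spreading step with $s<M$ informed players. Each signal arm holds at most one uninformed player, so no wrong bit is read. The number $X$ of newly informed players is at most $s$. Since $sq\le2$,
$$\mathbb EX=H\,\frac{M-s}M\,p\big(1-(1-q)^s\big)\ge\frac{s(M-s)p^2}{3M}.$$
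Let $\Psi(s)=\sum_{r=s}^{M-1}\frac M{r(M-r)}$, so that $\Psi(s)\le2(1+\log M)$. As $X\le s$,
$$\Psi(s)-\Psi(s+X)\ge\frac{XM}{2s(M-s)} .$$
So $\Psi$ decreases by at least $p^2/6$ in expectation, and informing everyone takes at most $12(1+\log M)/p^2$ steps on average. By Markov's inequality, line 1 of Algorithm 1 informs everyone with probability at least $1/2$, from any state.

Until a call to Agreement fails, all players run the same line at the same time. Such a failure occurs with probability at most $\delta/3$. The probability that $i$ cycles pass with no failure and no stop is at most $2^{-i}$, and $2^{-I}\le\delta/3$.

If Agreement succeeds with output 1, more than $M/48$ players are informed. The poll of line 3 then has $(2b-1)u_i\ge1/50$ for all $i$. By Lemma A.1(a), a size $\mathcal O(\log(M/\delta))$ makes all outputs right except with probability $\delta/3$. The scheme is therefore $\delta$-correct.

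The expected number of cycles is at most $2+I\delta/3=\mathcal O(1)$. Each lasts $\mathcal O(\log(M)/p^2+\log(MI/\delta)/\kappa)$ rounds, and $\kappa\ge p^2$ concludes. ∎

### A.4 Proof of Lemma 4.1

Let $n=\lfloor4\mathcal L\rfloor+1$. Let $\xi$ collect all coins and rewards, and let $A_t$ be the set of active players in round $t$. The bit, $\xi$ and the *pattern* $(A_1,\dots,A_n)$ determine the first $n$ rounds.

Given $\xi$, call a pattern *bad* if, for at least one value of $b$, one of the following holds at the end of round $n$:

- some but not all players have stopped;
- the receiver has stopped with a wrong output.

The true pattern is bad with probability at most $2\delta$.

**Isolating two players.** For each $k\neq2$, we define a map $\pi_k$ on sets of players, and two sets $A^+$ and $A^-$ that may replace $A_s$.

- If $Mp\le1$, let $\pi_k(A)$ be $\{2\}$ if $2\in A$, be $\{k\}$ if $k\in A$ and $2\notin A$, and be $A$ otherwise. Let $A^+=\{2,k\}$ and $A^-=\{2\}$.
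- If $Mp>1$, let $\pi_k(A)=A\setminus\{2,k\}$. Let $A^+=A_s$ and $A^-=A_s\setminus\{2\}$.

In a round with active set $\pi_k(A)$, neither player 2 nor player $k$ is active together with anyone else. Whether player 2 is active does not depend on $k$.

The density of $\pi_k(A_t)$ with respect to the law of $A_t$ has second moment at most $e^{6\kappa}$. Indeed, $1-p\ge4^{-p}$. In the first case the moment is at most
$$1+2p\big((1-p)^{-M}-1\big)\le1+2p(4^{Mp}-1)\le1+6\kappa .$$
In the second case it equals $(1-p)^{-2}\le e^{3\kappa}$. In both cases the densities of $A^+$ and $A^-$ are at most $4/p^2$.

Define the patterns
$$\omega^{s,k}=\big(A_1,\dots,A_s,\pi_k(A_{s+1}),\dots,\pi_k(A_n)\big),\qquad 0\le s\le n .$$
For $s\ge1$, let $\omega^{s,k,\pm}$ be $\omega^{s,k}$ with $A_s$ replaced by $A^\pm$. Each of these patterns has independent coordinates and is independent of $\xi$. By Cauchy–Schwarz, each is bad with probability at most
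$$\varepsilon=\sqrt{8\delta}\;e^{3\kappa n}/p .$$

**A decisive round.** Fix $b=1$. Let $F_s$ indicate that the receiver stops by round $n$ on $\omega^{s,k}$. It does not depend on $k$, and $\mathbb P(F_n=1)\ge3/4$ by Markov's inequality. On $\omega^{0,1}$ the receiver's observations do not depend on $b$, so this pattern is bad if $F_0=1$.

Now suppose $F_s\ne F_{s-1}$. Then the receiver's observation in round $s$ differs between the two patterns. We choose $k$ as follows.

- If $Mp\le1$, the receiver must collide under $A_s$. Let $k$ be a player with whom it collides.
- If $Mp>1$, let $k$ be the other active player on the receiver's arm in round $s$ if there is exactly one. Otherwise take any $k\ne2$.

In both cases, the receiver has the same observations on $\omega^{s,k,+}$ as on $\omega^{s,k}$, and the same on $\omega^{s,k,-}$ as on $\omega^{s-1,k}$. So it stops on exactly one of $\omega^{s,k,+}$ and $\omega^{s,k,-}$.

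The players outside $\{2,k\}$ have identical observations on these two patterns up to round $s$. Afterwards they are only active when players 2 and $k$ are not, so by induction their observations remain identical. Such a player exists because $M\ge3$, and it stops on both patterns or on neither. One of the two patterns is therefore bad.

**Conclusion.** If $F_n=1$, one of $1+2n(M-1)\le2nM$ patterns is bad. Hence $3/4\le2nM\varepsilon$. Using $n\le e^{\kappa n}/p^2$ and $M\ge3$, we get
$$e^{8\kappa n}\ge\frac{p^6}{57M^2\delta}\ge\frac{(p/M)^6}\delta .$$
Finally, $8\kappa n\le32\kappa\mathcal L+4\le32\kappa\mathcal L+3\log(M/p)$. ∎

### A.5 Proof of Lemma 4.2

Draw the messages uniformly and let $n=\lfloor4\mathcal L\rfloor$. With probability at least $3/4-\delta\ge1/2$, player 1 has decoded all other messages by round $n$. Condition on its own message and on all coins and rewards. By Fano's inequality, its first $n$ observations carry at least $((M-1)B/2-1)\log2$ nats about the other messages.

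Its activations carry no information. Let $y=\min(Mp,1)/2$. When it is active, its collision probability $x$, given the messages and its past, lies in $[0,2y]$. Hence
$$\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y)\big)\le\frac{(x-y)^2}{y(1-y)}\le2y .$$
Each round thus carries at most $2py=\kappa$ nats. We obtain $4\kappa\mathcal L\ge((M-1)B/2-1)\log2$, which implies the lemma. ∎

## B Exchanging all messages

### B.1 Description

In an *amplification stage*, the players run $J$ polls of size $L_0$ with the same votes, where $J$ is a universal constant. Each player then replaces its vote by the average of its $J$ values of $\operatorname{sign}Z_i$.

Set $\gamma_0=1/(100\sqrt M)$ and $\gamma_{s+1}=\min(2\gamma_s,1/8)$. The *amplifier* runs as many stages as this sequence needs to reach $1/8$. It lasts $\mathcal O(\log(M)/\kappa)$ rounds and returns the final votes $Y_i\in[-1,1]$.

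Shared coins draw independent uniform signs $c_r(j,w)$ for $r\in[R]$, $j\in[M]$ and $w\in\{0,1\}^B$. The amplifier is run $R$ times. In run $r$, player $j$, whose message is $w_j$, starts with vote $c_r(j,w_j)$. Player $i$ decodes the message of $j\ne i$ as a maximizer over $w$ of $\sum_rY_{i,r}\,c_r(j,w)$.

### B.2 Analysis

**Lemma B.1.** If the initial votes are independent uniform signs, then $\rho:=\mathbb E[Y_iv_j]\ge1/(25\sqrt M)$ for $i\ne j$.

*Proof.* Suppose a stage starts with $u\ge\gamma_s$. Since $\gamma_0\ge4/M$, every $u_i$ is at least $\gamma_s/2$. By Lemma A.1(b) and (c), the next average $u'$ has mean at least $2\gamma_{s+1}$ and variance $\mathcal O(1/(JM))$. By Chebyshev's inequality,
$$\mathbb P(u'<\gamma_{s+1})=\mathcal O\big(1/(JM\gamma_{s+1}^2)\big).$$
These bounds sum to $\mathcal O(1/J)$ over the stages. We choose $J$ so that the sum is at most $1/100$.

Let $S=\sum_jv_j$ and $\bar Y=\frac1M\sum_iY_i$. If $S\ge\sqrt M/100$, we obtain $\mathbb E[\bar Y\mid v]\ge\frac{99}{800}-\frac1{100}\ge\frac1{10}$. The case $S\le-\sqrt M/100$ is symmetric. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{M/3}$, so
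$$\mathbb E[\bar YS]\ge\frac1{10}\Big(\sqrt{M/3}-\frac{\sqrt M}{100}\Big)-\frac{\sqrt M}{100}\ge\frac{\sqrt M}{22}.$$
The players are exchangeable, so $\rho$ does not depend on the pair $(i,j)$ and $\mathbb E[\bar YS]=\mathbb E[Y_iS]\le(M-1)\rho+1$. The claim follows for $M\ge M_0$. ∎

**Lemma B.2.** For each $k\ge1$, a given player decodes at least $k$ messages wrongly with probability at most $\big(M2^Be^{-R/(10^4M)}\big)^k$.

*Proof.* Fix the player $i$, a set $\mathcal S$ of $k$ other players, and words $w'_j\ne w_j$ for $j\in\mathcal S$. There are at most $(M2^B)^k$ choices of $\mathcal S$ and the words. Let
$$\Sigma_r=\sum_{j\in\mathcal S}\big(c_r(j,w_j)-c_r(j,w_j')\big),\qquad X_r=Y_{i,r}\Sigma_r .$$
If $i$ decodes these wrong words, then $\sum_rX_r\le0$. The $X_r$ are i.i.d. with mean $k\rho$, because the signs of the wrong words are independent of $Y_{i,r}$. Moreover $|X_r|\le|\Sigma_r|$, and $\Sigma_r$ is a sum of $2k$ independent signs. By symmetrization and convexity,
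$$\mathbb Ee^{-x(X_r-k\rho)}\le\mathbb E\cosh(2xX_r)\le\mathbb E\cosh(2x\Sigma_r)\le e^{4kx^2}.$$
Taking $x=\rho/8$ gives $\mathbb P(\sum_rX_r\le0)\le e^{-Rk\rho^2/16}$. Lemma B.1 and a union bound conclude. ∎

Proposition 3.2 follows with $k=1$, $R=\lceil10^4M(B+\log(M^2/\delta))\rceil$ and a union bound over the players. ∎

## C Phases of deterministic length

### C.1 Description

Let $N=\min(M-1,\lfloor1/p\rfloor)$. If $N<M_0$, then $M$ or $1/p$ is bounded by a constant, and the usual scheme of length $\lceil\log(1/\delta)/p^2\rceil$ proves Proposition 3.3. Assume $N\ge M_0$.

We may also assume $M\le N^2\log^2N$. Otherwise $N=\lfloor1/p\rfloor$, and we keep only $\lfloor N^2\log^2N\rfloor$ players, including the sender and the receiver. For this smaller population, $\log(N)/(\sqrt Mp^2)=\mathcal O(1/p)$.

Distinguishing $Mp\le2$ from $Mp>2$ gives $M/4\le HN\le M-1$. We can thus form $H$ disjoint *committees* of $N$ players that exclude the sender. Set
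$$m=\Big\lfloor\frac{\sqrt M}{\log N}\Big\rfloor,\quad G=\Big\lfloor\frac Nm\Big\rfloor,\quad W=\Big\lceil\frac{16}{mp^2}\Big\rceil,\quad V=\Big\lceil512\Big(\log N+\frac{\log(2/\delta)}{HG}\Big)\Big\rceil .$$
Then $1\le m\le N$, $Wmp^2\le17$ and $HG=\Theta(\sqrt M\log N)$. Each committee contains $G$ disjoint *groups* of $m$ players. The scheme has three parts.

1. **Listening.** Each group receives $V$ windows of $W$ rounds, and all windows are disjoint. During a window, the group chooses arm 1, and so does the sender if $b=1$. Shared coins give each round an independent uniform label in $[N^2]$. Each member lists the labels of its collisions. The window is *positive* if some label occurs exactly once among all these lists.
2. **Comparing.** A group *overflows* if one of its members has more than $40V$ collisions in total. The lists of a member with at most $40V$ collisions fit in $B=\mathcal O(V\log N)$ bits, and any other member sends an arbitrary message. The committees run the exchange of Appendix B in parallel, with independent coins. Each needs a single signal arm, since $Np\le1$. We take $R=\mathcal O(NB)$ such that $N2^Be^{-R/(10^4N)}\le e^{-V}$. A committee member guesses $b=1$ if, according to the lists it decoded, most of the $GV$ windows of its committee are positive.
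3. **Polling.** In a poll of size $\mathcal O(\log(1/\delta))$, committee members vote their guesses as signs and the others vote $0$. The receiver outputs $\mathbf 1\{Z_2>0\}$.

### C.2 Analysis

**One window.** If $b=0$, every collision is listed at least twice, so the window is not positive.

Let $b=1$. In each round, the sender collides with exactly one member with probability $mp^2(1-p)^{m-1}\ge mp^2/4$. No such round occurs with probability at most $e^{-4}$. The expected number of rounds with a collision is at most $Wm^2p^2\le17m$. So the first such round shares its label with another collision round with probability at most $17m/N^2\le17/N$.

Each window therefore indicates $b$ correctly with probability at least $7/8$, independently of the others.

**Overflow.** The number of collisions of a member is binomial with mean at most $17V$. It exceeds $40V$ with probability at most $e^{17(e-1)V-40V}\le e^{-10V}$. Since $N\le e^V$, each group overflows with probability at most $e^{-9V}$, independently of the others.

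**One committee.** A member evaluates more than half of the $GV$ windows in accordance with $b$ unless one of three events occurs.

- At least $GV/4$ windows do not indicate $b$. By Hoeffding's inequality, this has probability at most $e^{-GV/32}$.
- At least $G/8$ groups overflow. This has probability at most $(Ge^{-9V})^{G/8}\le e^{-GV}$.
- The member decodes at least $G/8$ messages wrongly. By Lemma B.2, this has probability at most $e^{-GV/8}$.

Say that a committee *fails* if one of its members guesses wrongly. This has probability at most $3Ne^{-GV/32}\le e^{-GV/64}$.

**All committees.** Given $b$, committees fail independently. At least $H/4$ of them fail with probability at most
$$2^He^{-HGV/256}\le e^{-HGV/512}\le\delta/2 .$$
Otherwise the last poll has $(2b-1)u\ge HN/(2M)\ge1/8$. By Lemma A.1(a), the receiver is then right except with probability $\delta/2$.

**Length.** Listening takes $HGVW=\mathcal O(V\log^2(N)/p^2)$ rounds. Comparing takes $\mathcal O(R\log(N)/(Np^2))$ rounds, which is of the same order. Substituting $V$, these two parts last
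$$\mathcal O\Big(\frac{\log^3N}{p^2}+\frac{\log N}{\sqrt M\,p^2}\log\frac1\delta\Big)$$
rounds. Polling adds $\mathcal O(\log(1/\delta)/\kappa)$ rounds. Since $\log N\le\Lambda$, this proves Proposition 3.3. ∎
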